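# Second-order critical points of partially separable functions in nearly linear time at fixed accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the cost of computing an approximate second-order critical point of a nonconvex sum of $m$ element functions, each with a bounded number of variables and a bounded, Lipschitz-continuous Hessian. Criticality is measured by the largest gradient component and the smallest Hessian eigenvalue, both scaled by the number of elements in which each variable appears. The standard bounds multiply the cost of a full gradient by the initial optimality gap $\Delta$, so they are quadratic in $m$ when $\Delta$ is proportional to $m$. We prove that, for fixed tolerances and smoothness constants, a randomized method needs only $(m+\Delta)\log^{O(1)}(m+\Delta)$ operations and element evaluations, whatever the sparsity pattern. The exponent of the logarithm grows as the inverse square root of the curvature tolerance. For patterns of polynomial growth, such as grids, the dependence on both tolerances is polynomial. The method combines all the significant negative curvature of a subproblem, scales it variable by variable, and assembles a global curvature bound from logarithmically many local ones.

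**Keywords** Negative curvature · Nonconvex optimization · Partial separability · Worst-case complexity

**AMS Subject Classification** 65K05 · 90C06 · 90C30 · 90C60

## 1 Introduction

This paper concerns large nonconvex problems in the partially separable form of Griewank and Toint [15],

$$\min_{x\in\mathbb R^n}\ f(x)=\sum_{e=1}^m f_e(x_{[e]}), \tag{1}$$

where each *element* $f_e$ is twice continuously differentiable and the subvector $x_{[e]}$ has between one and $k$ components. We write $i\in e$ when $x_i$ is one of them. Let $d_i\ge1$ be the number of elements containing variable $i$, and let $D=\operatorname{diag}(d_i)$. We look for a point such that

$$|\partial_i f(x)|\le \epsilon_g d_i\quad(i=1,\dots,n),\qquad \nabla^2 f(x)\succeq-\epsilon_H D. \tag{2}$$

If the $d_i$ are bounded, these are the customary tests on $\|\nabla f(x)\|_\infty$ and $\lambda_{\min}(\nabla^2f(x))$, up to constant factors. We make two assumptions, with known positive constants.

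**A1** The initial point satisfies $f(x^0)-\inf f\le\Delta$.

**A2** For every $e$ and all $y,y'$, in the spectral norm,
$$\|\nabla^2f_e(y)\|\le L,\qquad \|\nabla^2f_e(y)-\nabla^2f_e(y')\|\le M\|y-y'\|_\infty .$$

Second-order conditions are classically enforced through directions of negative curvature, either combined with a descent direction, as in Moré and Sorensen [19], or selected instead of it, as in Gould et al. [14]. Avelino et al. [3] proposed to combine an arbitrary number of directions after scaling each of them. Some of their largest gains occur on the sparse DIXMAAN problems with $n=300$. There the curvilinear search takes between 256 and 603 iterations, and meets negative curvature in almost all of them. They left the large-scale case for future work. Iteration counts of the order of $n$ raise a basic question for that case: must the removal of negative curvature cost about $n$ passes over the problem?

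The standard complexity bounds do not exclude this. For $\epsilon_g=\epsilon$ and $\epsilon_H$ of order $\sqrt\epsilon$, cubic regularization takes $O(\Delta\epsilon^{-3/2})$ iterations (Nesterov and Polyak [20]). Accelerated methods take $\tilde O(\Delta\epsilon^{-7/4})$ gradients and Hessian-vector products (Agarwal et al. [1], Carmon et al. [5]). The bounds of Curtis and Robinson [9] for negative curvature steps, of Doikov et al. [11] for lazy Hessians, and of Chen et al. [8] for partially separable models are also proportional to $\Delta$, and their iterations involve the whole gradient.

In a sum of $m$ comparable terms, however, $\Delta$ is typically of order $m$. For example, the synchronization energy $-\sum\cos(x_i-x_j-c_{ij})$ on a graph with $m$ edges satisfies A1 and A2 with $k=2$, $L=2$, $M=4$ and $\Delta=2m$. The preceding bounds are then at least quadratic in $m$. For the gradient condition alone this is avoided by greedy coordinate steps (see Nutini et al. [21]). Nearly linear time is also known for convex programs of small treewidth (Dong et al. [12]). We know of no subquadratic bound for (2) on general sparsity patterns, even with fixed tolerances.

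There are three obstacles.

- *A few eigenvectors per iteration are not enough.* Let $f=\sum_i c_i\cos x_i$, with distinct $c_i\in[1,2]$, and let $x^0=0$. The gradient and any diagonally modified Newton direction vanish on the variables not yet moved, and a Hessian eigenvector involves at most one of those variables. With $b$ eigenvectors per iteration, $n/b$ iterations are needed, however the directions are scaled.
- *Progress may be sequential.* The chain function of Carmon et al. [6] has a tridiagonal Hessian and $\Delta=O(n)$. Every zero-respecting method, in their terminology, needs $n$ iterations to bring $\|\nabla f\|_\infty$ below one. A fast method of this kind must leave most of the problem untouched in most iterations.
- *Negative curvature is not a local property.* If $A$ is the adjacency matrix of a 3-regular graph of large girth, then $2.9I-A$ has the eigenvalue $-0.1$. Yet its restriction to any small ball is positive definite, since a tree of maximum degree three has spectral radius below $2\sqrt2$.

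We show that all three can be overcome. Assume that $m\ge4$, $0<\epsilon_H\le L$ and $0<\epsilon_g\le\epsilon_H^2/M$; the last two upper bounds can be enforced by reducing the tolerances. For a failure probability $p\in(0,1)$, put

$$\kappa=\frac{L}{\epsilon_H},\qquad N=\frac{M\Delta}{\epsilon_g\epsilon_H},\qquad \Lambda=\log\frac{km\kappa(N+2)}{p}, \tag{3}$$

where $\log$ has base two. Our main result, Theorem 2, is that under A1 and A2 a point satisfying (2) can be computed, with probability at least $1-p$, using

$$O\!\left(\frac{kL\Delta}{\epsilon_g^{2}}+k^2\kappa^4\Lambda^3\,m+k^2\kappa^7\Lambda^6\,\bar\beta\,N\right) \tag{4}$$

exact arithmetic operations and evaluations of single elements. The factor $\bar\beta$ measures the growth of neighbourhoods in the sparsity pattern. For every pattern it satisfies

$$\bar\beta\le(\log m)^{O(\sqrt\kappa\,\log 2k)}.$$

Hence, for fixed $k,L,M,\epsilon_g,\epsilon_H$ and $\Delta=O(m)$, the entire run costs as much as polylogarithmically many gradients. No assumption on degrees or separators is needed.

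Several of our tools come from earlier work. We use the power method with a random start (Kuczyński and Woźniakowski [17]), the truncation of a random vector to a box (Charikar and Wirth [7]), and a trace potential like those of spectral filtering (Dong et al. [13]). Derivatives are refreshed only where a variable has moved enough, as in Kaess et al. [16]. Subproblems are scheduled by the logarithmic method of Bentley and Saxe [4], and grown by a local diffusion in the spirit of Andersen et al. [2]. Lemma 1 is a discrete form of the IMS localization formula (Cycon et al. [10]); partitions of unity with logarithmic loss are familiar from Lipschitz extension (Lee and Naor [18]). The new ingredients are the alternative between decrease and certification in Lemma 2, the degree-free localization in Lemma 1, and their use to obtain (4).

Section 2 describes the algorithm and Sect. 3 proves its correctness. Section 4 counts its operations, and Sect. 5 discusses the scope of the result.

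## 2 General description of the algorithm

For a set $S$ of variables let $\operatorname{vol}(S)=\sum_{i\in S}d_i$. Write $\|\cdot\|$ for the Euclidean norm, and let $\|v\|_D^2=v^TDv=\sum_e\|v_{[e]}\|^2$. Summing A2 over the elements gives

$$|u^T\nabla^2f(x)v|\le L\|u\|_D\|v\|_D,\qquad \nabla^2f(x)-\nabla^2f(y)\preceq M\|x-y\|_\infty D. \tag{5}$$

We use the constants

$$\gamma=\frac{\epsilon_H}{5},\quad \delta=\frac{\gamma}{L},\quad r=\frac{\gamma}{32M},\quad \mu=\frac{M\epsilon_g}{80\,\epsilon_H},\quad \ell=1+\lceil\log m\rceil. \tag{6}$$

They satisfy $\delta\le1/5$, $\mu\le\gamma/16$ and $\mu r\le\epsilon_g/2$.

Besides the iterate $x$, the algorithm keeps a reference point $z$ and the element Hessians $H_e=\nabla^2f_e(z_{[e]})$, which represent $H=\nabla^2f(z)$. Progress is measured by

$$\Phi(x,z)=f(x)+\tfrac{\mu}{2}\|x-z\|_D^2, \tag{7}$$

whose derivatives are always taken with respect to $x$. The algorithm also keeps a list of the elements that need further examination. Entries may be repeated and are never deleted. Table 1 gives the framework.

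**Table 1** Main algorithm

| Step | Operations |
|---|---|
| 0 | **[Initialization]** Set $x=z=x^0$ and $t=0$. Evaluate all element gradients and Hessians. Start with an empty list. |
| 1 | **[Descent]** Apply rules 1a and 1b, in any order, until neither applies. |
| 1a | If $\lvert x_i-z_i\rvert\ge r$, set $z_i=x_i$. Re-evaluate $H_e$ for all $e\ni i$, and append these elements to the list. |
| 1b | If $\lvert\partial_i\Phi\rvert>\epsilon_gd_i/2$, replace $x_i$ by $x_i-\operatorname{sign}(\partial_i\Phi)\,\epsilon_g/(4L)$. |
| 2 | **[Test for termination]** If the list has fewer than $t$ entries, return $x$. |
| 3 | **[Selection of variables]** If $2^{\ell-1}$ divides $t$, let $B$ contain all elements. Otherwise, let $2^j$ be the largest power of two dividing $t$, and let $B$ contain the elements in positions $t-2^j+1,\dots,t$ of the list. Compute a set of variables $U$ from $B$ by Table 3. |
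| 4 | **[Negative curvature]** Compute a direction $s$ and a set $S\subseteq U$ by Table 2. Choose the sign of $s$ so that $\nabla\Phi^Ts\le0$, and replace $x$ by $x+rs$. Append to the list all elements containing a variable of $S$. |
| 5 | **[New iteration]** Increase $t$ by one and go to Step 1. |

The termination test involves no eigenvalue computation. We will show that, once the list is exhausted, at most $\ell$ earlier executions of Step 4 together certify the whole Hessian.

### 2.1 Combination and scaling of negative curvature directions

Let $A=I-L^{-1}D^{-1/2}HD^{-1/2}$. By (5), its eigenvalues lie in $[0,2]$. Write $A_F$ for its principal submatrix on a set $F$, and put

$$q=\left\lceil\frac4\delta\ln\frac{16n}{\delta}\right\rceil,\qquad J_0=\frac{256}{\delta^2}\ln(48n)\ln(4^qn).$$

Let $J$ be the least integer such that

$$J\ge48J_0,\qquad (160^3JN+1)\exp(-J/192)\le p. \tag{8}$$

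The procedure is given in Table 2, where vectors indexed by $F$ are extended by zeros. Step 4b forms a random combination of eigenvectors, weighted towards negative curvature. Step 4c scales it componentwise, so that a few large components cannot force a short step on all the others.

**Table 2** Computation of $s$ and $S$

| Step | Operations |
|---|---|
| 4a | **[Initialization]** Set $F=U$ and $s=0$. Perform $J$ rounds of Steps 4b–4d, stopping early if $F$ is empty. |
| 4b | **[Combination]** Draw $\xi$ uniformly from $\{-1,1\}^F$ and set $y=A_F^q\xi$. If $y=0$ or $y^TAy<(1+\delta/2)\lVert y\rVert^2$, end the round. |
| 4c | **[Scaling]** Set $w=D^{-1/2}y$ and order $F$ by decreasing $\lvert w_i\rvert$. Let $S'$ be the shortest initial segment with $\sum_{i\in S'}y_i^2\ge(\delta/8)^2\lVert y\rVert^2$. Let $c=\min_{i\in S'}\lvert w_i\rvert$ and $s'_i=w_i/\max(c,\lvert w_i\rvert)$. |
| 4d | **[Update]** Replace $F$ by $F\setminus S'$. If $\lVert s'\rVert_D>\lVert s\rVert_D$, set $s=s'$. |
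| 4e | **[Return]** Return $s$ and $S=U\setminus F$. |

### 2.2 Selection of the variables

The set $U$ must surround $B$ with a sufficient margin. A ball in the sparsity graph is unsuitable, because one variable of high degree can make it very large. We use the diffusion in Table 3 instead, with

$$\theta=\frac{\sqrt\delta}{28\log 8k},\qquad \sigma=(4\ell)^{-1/(2\theta)},\qquad R=\left\lceil\log\frac{4k\ell}{\delta\sigma^2}\right\rceil,\qquad \tau=2^{-R}. \tag{9}$$

Note that $R=O(\sqrt\kappa\,\log(2k)\log\log m)$.

**Table 3** Computation of $U$

| Step | Operations |
|---|---|
| 3a | **[Initialization]** Give each variable the weight $\varphi(i)=\tau$. At all times, an element has weight $\varphi(e)=1$ if $e\in B$, and $\varphi(e)=\max_{i\in e}\varphi(i)$ otherwise. |
| 3b | **[Diffusion]** While some variable satisfies $\sum_{e\ni i}\varphi(e)>4kd_i\varphi(i)$, double $\varphi(i)$. |
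| 3c | **[Return]** Return $U=\{i:\varphi(i)>\tau\}$. |

## 3 Convergence properties

We first analyze the main algorithm under conditions on the outputs of Steps 3 and 4. Sections 3.1 and 3.2 then verify these conditions.

The direction in Step 4 must have enough negative curvature to pay for the set $S$:

$$\|s\|_\infty\le1,\qquad s^THs\le-\tfrac{\gamma}{4}\|s\|_D^2,\qquad \operatorname{vol}(S)\le J\|s\|_D^2. \tag{10}$$

The rest of $U$ must have little negative curvature:

$$v^THv\ge-\gamma\|v\|_D^2\quad\text{for all }v\text{ supported in }U\setminus S. \tag{11}$$

Step 3 must end with positive weights such that

$$\varphi(e)=1\quad(e\in B),\qquad \varphi(i)=\tau\quad(i\notin U), \tag{12}$$

and, for every variable $i$,

$$\varphi(i)\le\varphi(e)\quad(e\ni i),\qquad \sum_{e\ni i}\varphi(e)\le4kd_i\varphi(i). \tag{13}$$

Our first lemma turns local curvature bounds into a global one.

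**Lemma 1** *Let $H$ be assembled from symmetric element matrices with $\|H_e\|\le L$. Let $B_1,\dots,B_h$ be sets of elements, where $h\le\ell$ and $B_1$ contains all elements. Suppose that $(B_j,U_j,\varphi_j)$ satisfies (12) and (13) for each $j$, and define*

$$W_j=\{i\in U_j:\ i\text{ belongs to at most }\delta d_i\text{ elements of }B_{j+1}\cup\dots\cup B_h\}.$$

*If $v^THv\ge-3\gamma\|v\|_D^2$ whenever $v$ is supported in one of the sets $W_j$, then $H\succeq-4\gamma D$.*

*Proof* We construct a slowly varying partition of unity subordinate to the sets $W_j$. Put $\psi_j=\tau+\sum_{j'>j}\varphi_{j'}$. This function also satisfies (13). On both variables and elements define

$$u_j=\max\left\{\sigma,\ \min\left\{1,\ \frac{\sigma\varphi_j}{\tau},\ \frac{\ell\tau}{\sigma\psi_j}\right\}\right\},\qquad a_j=u_j^\theta-\sigma^\theta .$$

First, $a_j(i)=0$ for $i\notin W_j$. If $i\notin U_j$, this follows from $\varphi_j(i)=\tau$. Otherwise more than $\delta d_i$ elements containing $i$ have $\psi_j(e)\ge1$, so (13) gives $\psi_j(i)\ge\delta/(4k)$. By (9), $\ell\tau/(\sigma\psi_j(i))\le\sigma$, and again $u_j(i)=\sigma$.

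Next, fix any variable or element. By (12), (13) and (9), we have $\varphi_1\ge1/(4k)\ge\tau/\sigma$ there. Let $j$ be the largest index with $\varphi_j\ge\tau/\sigma$. Then $\psi_j\le\ell\tau/\sigma$, and hence $u_j=1$. The vectors $u^\theta=(u_j^\theta)_j$ and $a=(a_j)_j$ therefore satisfy

$$\|u^\theta\|\ge1,\qquad \|a\|\ge\|u^\theta\|-\sqrt\ell\,\sigma^\theta=\|u^\theta\|-\tfrac12\ge\tfrac12\|u^\theta\|. \tag{14}$$

Thus $\chi=a/\|a\|$ is a well-defined unit vector in $\mathbb R^h$.

We now bound the variation of $\chi$. Fix a variable $i$, and for $e\ni i$ let

$$\omega_{ie}=\|\chi(i)-\chi(e)\|^2,\qquad K_{je}=\max\left\{\frac{\varphi_j(e)}{\varphi_j(i)},\ \frac{\psi_j(e)}{\psi_j(i)}\right\}.$$

By (13), $K_{je}\ge1$ and $\sum_{e\ni i}K_{je}\le8kd_i$. The ratio $u_j(e)/u_j(i)$ lies in $[1/K_{je},K_{je}]$, so

$$|a_j(e)-a_j(i)|\le(K_{je}^\theta-1)\,u_j(i)^\theta .$$

Also $\|\chi(i)-\chi(e)\|\le2\|a(i)-a(e)\|/\|a(i)\|$. Together with (14), these inequalities give

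$$\omega_{ie}\le16\sum_j\pi_j(K_{je}^\theta-1)^2,\qquad \pi_j=\frac{u_j(i)^{2\theta}}{\|u^\theta(i)\|^2}.$$

The weights $\pi_j$ sum to one and do not depend on $e$.

Let $\nu=4\log8k$, so that $\nu\theta=\sqrt\delta/7<1$ and $(8k)^{4/\nu}=2$. For $K\ge1$, Bernoulli's inequality gives $K^\theta-1\le\nu\theta K^{1/\nu}$. We apply Jensen's inequality twice, first over $j$ and then to the concave function $K^{4/\nu}$ over $e$. This yields

$$\sum_{e\ni i}\omega_{ie}^2\le256(\nu\theta)^4\sum_j\pi_j\sum_{e\ni i}K_{je}^{4/\nu}\le512(\nu\theta)^4d_i\le\frac{\delta^2}{4}d_i. \tag{15}$$

Finally, take any $v\in\mathbb R^n$ and define $v^j_i=\chi_j(i)v_i$. Then $v^j$ is supported in $W_j$ and $\sum_j\|v^j\|_D^2=\|v\|_D^2$. Moreover,

$$v^THv-\sum_j(v^j)^THv^j=\sum_e E_e,\qquad E_e=\sum_{i,i'\in e}(H_e)_{ii'}v_iv_{i'}\bigl(1-\chi(i)^T\chi(i')\bigr).$$

For a fixed $e$, put $\eta_i=\chi(i)-\chi(e)$. Since the $\chi(i)$ are unit vectors,

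$$1-\chi(i)^T\chi(i')=\tfrac12\|\eta_i-\eta_{i'}\|^2=\tfrac12\omega_{ie}+\tfrac12\omega_{i'e}-\eta_i^T\eta_{i'}.$$

Using $\|H_e\|\le L$ and then the Cauchy–Schwarz inequality,

$$|E_e|\le L\Bigl(\sum_{i\in e}\omega_{ie}^2v_i^2\Bigr)^{1/2}\|v_{[e]}\|+L\sum_{i\in e}\omega_{ie}v_i^2\le2L\Bigl(\sum_{i\in e}\omega_{ie}^2v_i^2\Bigr)^{1/2}\|v_{[e]}\|.$$

The Cauchy–Schwarz inequality over $e$ and (15) now give $\sum_e|E_e|\le L\delta\|v\|_D^2=\gamma\|v\|_D^2$. By hypothesis $\sum_j(v^j)^THv^j\ge-3\gamma\|v\|_D^2$, and the result follows. □

We can now prove that the algorithm terminates at a point with the required properties.

**Theorem 1** *Assume A1 and A2, and suppose that (10), (12) and (13) hold in every iteration. Then the algorithm terminates, and the last iteration $T$ in which Step 4 is executed satisfies*

$$T\le160^3JN. \tag{16}$$

*The returned point satisfies $f(x)\le f(x^0)$ and the gradient condition in (2). If (11) also holds in every iteration, it satisfies the curvature condition in (2).*

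*Proof* Let $\Gamma=\mu r^2/2$. From (3) and (6), $\Delta/\Gamma=160^3N$. There are three ways in which $(x,z)$ changes.

- Rule 1a decreases $\Phi$ by at least $\Gamma d_i$ and appends $d_i$ entries.
- In rule 1b, the second derivative of $\Phi$ in $x_i$ is at most $(L+\mu)d_i\le2Ld_i$. The decrease is therefore at least
$$\frac{\epsilon_gd_i}{2}\cdot\frac{\epsilon_g}{4L}-Ld_i\Bigl(\frac{\epsilon_g}{4L}\Bigr)^2=\frac{\epsilon_g^2d_i}{16L}. \tag{17}$$
- Step 4 starts with $\|x-z\|_\infty<r$, so its segment stays within distance $2r$ of $z$ in the maximum norm. By (5) and (10), along this segment
$$s^T\nabla^2\Phi\,s\le\bigl(-\tfrac\gamma4+2Mr+\mu\bigr)\|s\|_D^2\le-\tfrac\gamma8\|s\|_D^2 .$$
The initial slope is nonpositive. Hence $\Phi$ decreases by at least $\gamma r^2\|s\|_D^2/16\ge\Gamma\operatorname{vol}(S)/J$, while at most $\operatorname{vol}(S)$ entries are appended.

Initially $\Phi=f(x^0)$, and always $\Phi\ge f(x)\ge\inf f$. Thus $f(x)\le f(x^0)$, every execution of Step 1 is finite, and the list never has more than $J\Delta/\Gamma$ entries. The test in Step 2 gives termination and (16).

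At termination neither rule of Step 1 applies, so

$$|\partial_if(x)|\le\tfrac12\epsilon_gd_i+\mu rd_i\le\epsilon_gd_i .$$

Now assume (11). The algorithm did not stop at $t=T$ and stopped at $t=T+1$, so the final list has exactly $T$ entries. Let $t_1\ge0$ be the largest multiple of $2^{\ell-1}$ not exceeding $T$. Add to it the powers of two in the binary expansion of $T-t_1$, from largest to smallest. This gives iterations $t_1<\dots<t_h=T$, with $h\le\ell$.

Let $B_j,U_j,S_j$ and $H^{(j)}$ be the sets and the matrix used in iteration $t_j$. Then $B_1$ contains all elements. For $j>1$, $B_j$ contains the entries in positions $t_{j-1}+1,\dots,t_j$. Define $W_j$ as in Lemma 1.

In Step 2 of iteration $t_j$, the list already had at least $t_j$ entries. Every element appended afterwards therefore belongs to $B_{j+1}\cup\dots\cup B_h$. In particular, this union includes all $d_i$ elements containing any $i\in S_j$. As $\delta<1$, it follows that $W_j\subseteq U_j\setminus S_j$.

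The union also includes every element whose Hessian was re-evaluated after that point. Thus, for the final matrix $H$ and any $v$ supported in $W_j$,

$$|v^T(H-H^{(j)})v|\le2L\sum_{e\in B_{j+1}\cup\dots\cup B_h}\|v_{[e]}\|^2\le2L\delta\|v\|_D^2=2\gamma\|v\|_D^2 .$$

Condition (11) for $H^{(j)}$ then gives $v^THv\ge-3\gamma\|v\|_D^2$. By Lemma 1, $H\succeq-4\gamma D$. Finally, (5) yields

$$\nabla^2f(x)\succeq-(4\gamma+Mr)D\succeq-\epsilon_HD. \qquad\square$$

### 3.1 The negative curvature direction

Step 4 might have to remove many separate sources of negative curvature from $U$. The next lemma shows that a number of rounds polylogarithmic in $n$ handles all of them.

**Lemma 2** *Under A2, the output of Table 2 always satisfies (10). It satisfies (11) with probability at least $1-\exp(-J/192)$.*

*Proof* Consider a round that reaches Step 4c. The test in Step 4b implies $w^THw\le-\frac\gamma2\|w\|_D^2$. By the minimality of $S'$, we have $c>0$.

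The vector $\bar w=cs'$ is obtained by truncating the entries of $w$ to $[-c,c]$. It differs from $w$ only at indices preceding the last index of $S'$. Again by minimality,

$$\|\bar w-w\|_D\le\tfrac\delta8\|w\|_D,\qquad \|\bar w\|_D\le\|w\|_D .$$

It follows from (5) that

$$\bar w^TH\bar w=w^THw+(\bar w-w)^TH(\bar w+w)\le-\tfrac\gamma4\|w\|_D^2\le-\tfrac\gamma4\|\bar w\|_D^2 .$$

Furthermore $\|s'\|_\infty=1$ and $|s'_i|=1$ on $S'$, so $\|s'\|_D^2\ge\operatorname{vol}(S')$. The set $S$ is the union of at most $J$ sets $S'$, and $s$ is the longest of the corresponding directions. This proves (10). If no round reaches Step 4c, then $s=0$, $S$ is empty and (10) is trivial.

Call $F$ *good* if $A_F\preceq(1+\delta)I$. Subsets of good sets are good, and (11) states that the final $F$ is good. We use the potential $Z(F)=\operatorname{tr}A_F^{2q}$. For $F'\subseteq F$,

$$Z(F')\le\sum_{i\in F'}(A_F^{2q})_{ii}. \tag{18}$$

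Indeed, take an orthonormal eigenbasis of $A_{F'}$ and extend its vectors $v$ by zeros. Jensen's inequality gives $(v^TA_Fv)^{2q}\le v^TA_F^{2q}v$, and summing over the basis proves (18). In particular, $Z$ never increases.

Suppose that a round starts with a set $F$ that is not good. Write $X=A_F^{2q}$ and $Z=\operatorname{tr}X$, so that $Z>(1+\delta)^{2q}>1$. Consider the event

$$\|y\|^2\ge Z/2,\qquad y_i^2\le2\ln(48n)\,X_{ii}\quad\text{for all }i\in F. \tag{19}$$

The random variable $\|y\|^2=\xi^TX\xi$ has mean $Z$ and variance $2\sum_{i\ne i'}X_{ii'}^2\le2Z^2$. By the Paley–Zygmund inequality, the first part of (19) has probability at least $1/12$. Each $y_i$ is a sum of independent random signs whose squared coefficients add up to $X_{ii}$. By Hoeffding's inequality and a union bound, the second part fails with probability at most $1/24$. Hence (19) has probability at least $1/24$.

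Assume (19). The projection of $y$ on the eigenspaces of $A_F$ with eigenvalues at most $1+3\delta/4$ has squared norm at most

$$n\bigl(1+\tfrac{3\delta}4\bigr)^{2q}\le n\bigl(1-\tfrac\delta8\bigr)^{2q}Z\le\tfrac{\delta}{16}Z\le\tfrac\delta8\|y\|^2 .$$

As $A_F\succeq0$, we obtain

$$y^TAy\ge\bigl(1+\tfrac{3\delta}4\bigr)\bigl(1-\tfrac\delta8\bigr)\|y\|^2\ge\bigl(1+\tfrac\delta2\bigr)\|y\|^2 .$$

The round therefore reaches Step 4c, and by (19) the set it removes satisfies

$$\sum_{i\in S'}X_{ii}\ge\frac{(\delta/8)^2\|y\|^2}{2\ln(48n)}\ge\frac{\delta^2}{256\ln(48n)}\,Z .$$

By (18), the potential is multiplied by at most $\exp(-\delta^2/(256\ln(48n)))$.

Call a round successful if its initial set is good or (19) holds, and count rounds omitted because $F$ is empty as successful. Initially $Z\le4^qn$, and a set with $Z\le1$ is good. Thus any $J_0$ or more successful rounds make $F$ good.

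Conditionally on the past, each round succeeds with probability at least $1/24$. The number of successes therefore dominates a binomial variable with mean $J/24$. By Chernoff's bound, it is below $J/48$ with probability at most $\exp(-J/192)$. Since $J/48\ge J_0$, the proof is complete. □

### 3.2 The selected variables

A *chain* is a sequence of elements in which consecutive elements share a variable. For an element $e$, consider all variables occurring in chains of at most $R$ elements that start at $e$. Let $\beta(R)$ be the largest volume of such a set, and define

$$\bar\beta=\min\{2^R,\ \beta(R)\}. \tag{20}$$

**Lemma 3** *The procedure in Table 3 doubles each variable weight at most $R$ times. Its output satisfies (12), (13) and $\operatorname{vol}(U)\le\bar\beta\,|B|$.*

*Proof* As long as all weights are at most one, $\varphi(i)$ can be doubled only when $\varphi(i)<1/(4k)$. All weights therefore stay in $[2^{-R},1]$, which proves the first assertion. Conditions (12) and (13) follow from the definitions and the stopping rule.

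Weights never decrease. By considering the last doubling of $\varphi(i)$, we see that the final weights satisfy

$$\sum_{e\ni i}\varphi(e)>2kd_i\varphi(i)\qquad(i\in U). \tag{21}$$

Let $\bar\varphi=\varphi-\tau\ge0$. Then $2kd_i\bar\varphi(i)\le\sum_{e\ni i}\bar\varphi(e)$ for every variable, by (21) in $U$ and trivially outside $U$. We have $\bar\varphi(e)\le1$ for $e\in B$, and $\bar\varphi(e)\le\sum_{i\in e}\bar\varphi(i)$ otherwise. Summing over the variables,

$$2k\sum_id_i\bar\varphi(i)\le k\sum_e\bar\varphi(e)\le k|B|+k\sum_id_i\bar\varphi(i).$$

Hence $\sum_id_i\bar\varphi(i)\le|B|$. Since $\bar\varphi\ge\tau$ on $U$, we obtain $\operatorname{vol}(U)\le2^R|B|$.

By (21), each $i\in U$ also belongs to an element $e$ with $\varphi(e)>2\varphi(i)$. Either $e\in B$, or $e$ contains a variable of $U$ with weight $\varphi(e)$, and the argument can be repeated from that variable. The weight more than doubles each time, so this chain reaches $B$ within $R$ elements. Therefore $\operatorname{vol}(U)\le\beta(R)|B|$. □

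## 4 Implementation and operation count

### 4.1 Implementation of the algorithm

We work in exact arithmetic. Arithmetic operations, square roots, comparisons, memory accesses and random signs have unit cost. An *element evaluation* returns the gradient or the Hessian of one $f_e$ at one point.

We store the incidence lists of the variables and elements, the element gradients at $x$, their sum $\nabla f(x)$, and the matrices $H_e$. A queue holds the variables to which a rule of Step 1 applies. It is updated whenever $x_i$, $z_i$ or $\partial_if(x)$ changes. Work arrays are allocated once, and only their modified entries are restored after use. The costs are then as follows.

- Initialization takes $O(m)$ evaluations and $O(k^2m)$ operations.
- A change of $x_i$ takes $d_i$ evaluations and $O(kd_i)$ operations. A change of $z_i$ takes $d_i$ evaluations and $O(k^2d_i)$ operations.
- In Table 3 we maintain the sums $\sum_{e\ni i}\varphi(e)$ and a queue of the violated inequalities. A doubling of $\varphi(i)$ takes $O(kd_i)$ operations. By Lemma 3, the procedure takes $O(k|B|+kR\operatorname{vol}(U))$ operations.
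- A product with $A_F$ takes $O(k\operatorname{vol}(F))$ operations. Since $q\ge\ln n$, the products in Step 4b dominate the sorting in Step 4c. Table 2 thus takes $O(1+kJq\operatorname{vol}(U))$ operations, and its direction changes only variables in $U$.

### 4.2 The total cost

**Theorem 2** *Let problem (1) satisfy A1 and A2, with $m\ge4$. Let $0<\epsilon_H\le L$, $0<\epsilon_g\le\epsilon_H^2/M$ and $0<p<1$. The algorithm always terminates within*

$$O\!\left(\frac{kL\Delta}{\epsilon_g^{2}}+k^2\kappa^4\Lambda^3\,m+k^2\kappa^7\Lambda^6\,\bar\beta\,N\right)$$

*operations and element evaluations, where $\kappa,N,\Lambda$ are given by (3), $\bar\beta$ is given by (20), and*

$$\bar\beta\le(\log m)^{O(\sqrt\kappa\,\log2k)}.$$

*The implied constants are absolute. The returned point satisfies $f(x)\le f(x^0)$, and it satisfies (2) with probability at least $1-p$.*

*Proof* By Lemmas 2 and 3, conditions (10), (12) and (13) always hold. Theorem 1 shows that Table 2 is called at most $160^3JN+1$ times. Each call uses new random signs, so (11) fails with conditional probability at most $\exp(-J/192)$. By (8) and a union bound, (11) holds in all iterations with probability at least $1-p$. Theorem 1 then gives the assertions about the returned point.

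By (17), the sum of $d_i$ over all applications of rule 1b is at most $16L\Delta/\epsilon_g^2$. The corresponding sum for rule 1a is at most $\Delta/\Gamma=160^3N$. The total cost of Step 1 is therefore $O(kL\Delta/\epsilon_g^2+k^2N)$.

At most $1+T/m$ iterations have an index divisible by $2^{\ell-1}$, and each has $\operatorname{vol}(U)\le km$. For each $0\le j\le\ell-2$, at most $T/2^j$ iterations read a segment of $2^j$ list entries. Forming all the sets $B$ thus costs $O(m+\ell T)$, and by Lemma 3

$$\sum_{t=0}^T|B|\le m+\ell T,\qquad \sum_{t=0}^T\operatorname{vol}(U)\le k(m+T)+\bar\beta\,\ell T .$$

Steps 2–5 consequently cost

$$O\Bigl(k(R+Jq)\bigl(km+(k+\bar\beta\ell)T\bigr)\Bigr).$$

From the definitions and (16),

$$q=O(\kappa\Lambda),\quad J=O(\kappa^3\Lambda^2),\quad R=O(\sqrt\kappa\,\Lambda^2),\quad \ell=O(\Lambda),\quad T=O(\kappa^3\Lambda^2N).$$

Substitution gives the stated cost. The bound on $\bar\beta$ follows from $\bar\beta\le2^R$ and (9). □

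**Corollary 1** *Under the assumptions of Theorem 2, fix $k$, $L$ and $M$, and take $p=1/m$.*

1. *For fixed $\epsilon_g$ and $\epsilon_H$, the cost is $(m+\Delta)\log^{O(1)}(m+\Delta)$ for every sparsity pattern.*
2. *If $\Delta=O(m)$, $\epsilon_g\ge m^{-o(1)}$ and $\epsilon_H\ge(\log m)^{-2+c}$ for a fixed $c>0$, the cost is $m^{1+o(1)}$ for every sparsity pattern.*
3. *If $\beta(\cdot)$ is bounded by a fixed polynomial, as for nearest-neighbour elements on a grid of fixed dimension, the cost is $m+\Delta$ times a polynomial in $1/\epsilon_g$, $1/\epsilon_H$ and $\log(m+\Delta)$.*

*Proof* Apply Theorem 2 with $R=O(\sqrt\kappa\log\log m)$. In the first case $2^R=\log^{O(1)}m$. In the second, $R=o(\log m)$. In the third, $\bar\beta\le\beta(R)=R^{O(1)}$. □

If a small proportion of the eigenvalues may violate the curvature test, the dependence on the tolerances is polynomial for every pattern.

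**Corollary 2** *Under the assumptions of Theorem 2, let $1/m\le\vartheta\le1$. Within the cost (4), with $\bar\beta$ replaced by $1/\vartheta$, one can compute a point satisfying the gradient condition in (2). With probability at least $1-p$, at most $\vartheta m$ eigenvalues of $D^{-1/2}\nabla^2f(x)D^{-1/2}$ at this point are below $-\epsilon_H$.*

*Proof* Replace Steps 2 and 3 by $U=\{1,\dots,n\}$. Stop in Step 4, before moving, as soon as $\operatorname{vol}(S)\le\vartheta m$. By the proof of Theorem 1, every completed iteration decreases $\Phi$ by at least $\Gamma\vartheta m/J$. There are thus at most $1+160^3JN/(\vartheta m)$ calls to Table 2, each costing $O(k^2Jqm)$. The cost of Step 1, the gradient condition and the failure probability are treated as before.

By (11) and (5), $v^T\nabla^2f(x)v\ge-\epsilon_H\|v\|_D^2$ for all $v$ vanishing on $S$. These vectors form a subspace of codimension $|S|\le\vartheta m$, and the Courant–Fischer theorem completes the proof. □

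## 5 Conclusions

For partially separable functions with small elements satisfying A1 and A2, approximate second-order criticality in the sense of (2) can be reached in nearly linear time at any fixed accuracy, on any sparsity pattern. Up to logarithmic factors, the size of the problem and the available decrease are added in the operation count, where the standard bounds multiply them. Combination and scaling, the two themes of Avelino et al. [3], are what make this possible: together they produce a decrease proportional, up to the factor $J$, to the volume of the variables that could not be certified.

The result is theoretical. The algorithm needs bounds on $L$, $M$ and $\Delta$, its constants are large, and we report no computational experiments. The gradient test is componentwise, and we do not claim nearly linear time for a fixed tolerance on the Euclidean norm of the gradient. On general patterns our bound on $\bar\beta$ is exponential in $\epsilon_H^{-1/2}$. We do not know whether this dependence can be made polynomial while still enforcing the curvature test on every eigenvalue.
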